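# The Infeasible Maxima of the Motzkin–Straus Program on a Random Graph

Claude

*Autonomous unpublished manuscript*

Pelillo and Jagota divided the local maxima of the Motzkin–Straus program into feasible ones, which represent maximal cliques, and infeasible ones. We ask how low and how numerous the infeasible maxima are in the random graph $G(n,p)$, with $p\in(0,1)$ fixed. Our answers hold with probability tending to 1 as $n\to\infty$. We determine the exact set of values of local maxima. For $p=1/2$ the lowest value is that of a clique on 10 vertices, although every maximal clique has at least $(1-o(1))\log_2 n$ vertices. We also show that almost every connected component of the set of local maxima lies below every maximal clique.

## 1 INTRODUCTION

Consider a graph $G$ on the vertex set $V=\{1,\dots,n\}$, with adjacency matrix $A$ and clique number $\omega(G)$. The *support* of $\mathbf x\in\mathbb R^n$ is $\operatorname{supp}\mathbf x=\{v:x_v\ne0\}$. For $S\subseteq V$ we write $\mathbf x(S)=\sum_{v\in S}x_v$. The *characteristic vector* $\mathbf x^S$ is the uniform probability vector on $S$. Motzkin and Straus [1] proved that the program

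$$\text{maximize } f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x\quad\text{over}\quad\mathcal K=\{\mathbf x\ge\mathbf 0:\mathbf x(V)=1\}\tag{1}$$

has optimal value $\frac12(1-1/\omega(G))$.

Every local maximum of (1) has value $\frac12(1-1/k)$ for an integer $k$, which we call its *level*. This is also the value of $f$ at the characteristic vector of a $k$-clique. A *plateau* is a connected component of the set of local maxima. By continuity, the level is constant on each plateau.

Pelillo and Jagota [2] call a local maximum *infeasible* unless it is the characteristic vector of a maximal clique. They found families of equal-sized cliques such that $f$ is constant on the convex hull of their characteristic vectors [2, Theorem 10]. When the cliques are maximum, the hull consists of global maxima, and infeasibility costs nothing in value. But their theorem also applies to cliques that are far from maximal, and the centre of such a hull can be a local maximum when none of its corners is. This suggests a question. *In a typical graph, how far below the maximal cliques do the local maxima reach, and where do most of them lie?*

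We answer it for $G=G(n,p)$ with $p\in(0,1)$ fixed. We write "whp" for "with probability tending to 1 as $n\to\infty$" and put $L=\log_{1/p}n$. Whp every maximal clique has between $(1-o(1))L$ and $(2+o(1))L$ vertices [3], so the feasible maxima have levels in this range. Let $k_p$ be the least integer $k\geq 2$ such that

$$p<1-\frac1k\qquad\text{and}\qquad p^{k-1}(1-p)\le\left(\frac{(k-1)^{k-1}}{k^k}\right)^2.\tag{2}$$

For $p=0.1,\,0.2,\,0.3,\,0.4,\,0.5$ this gives $k_p=3,\,4,\,5,\,7,\,10$.

In Section 3 we prove that whp the levels that occur are exactly $k_p,k_p+1,\dots,\omega(G)$. In Section 4 we prove that whp almost every plateau has level smaller than the size of every maximal clique, and so contains no feasible maximum. For $p\ge1/2$ we also find the number of plateaus up to a factor $n^{o(1)}$, and their typical level. At $p=1/2$ this level is $(1+o(1))\log_2n/\ln\ln n$.

The local maxima of (1) for a given graph were characterized by Gibbons *et al.* [4]. Tang *et al.* [5] and Laurent and Vargas [6] studied their connection with multipartite subgraphs further, and Bomze [7] removed the infeasible maxima by regularizing $f$. Kingman [8] and Pittel [9] bounded the supports of local maxima of random quadratic forms on the simplex. Their coefficients have continuous distributions, under which the flat hulls above do not arise. Maximal cliques of $G(n,p)$ are counted precisely in [10]. To our knowledge, neither the levels nor the number of the infeasible maxima of a random graph had been determined.

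## 2 MAXIMA AND MULTIPARTITE SETS

Call $S\subseteq V$ *multipartite* if it induces a complete multipartite graph. Its parts are then uniquely determined, and its subsets are multipartite too. The two propositions below belong to the known theory [4, 5, 6]. We prove them in the form that we need.

Put $w_{\mathbf x}(v)=1-(A\mathbf x)_v$. For $\mathbf x\in\mathcal K$ this is the total weight of the vertices not adjacent to $v$, including $v$ itself.

**Proposition 1** *Let $\mathbf x$ be a local maximum of (1). Then its support $S$ is multipartite. If $S$ has $k$ parts, then each part has weight $1/k$, $f(\mathbf x)=\frac12(1-1/k)$, and*

$$w_{\mathbf x}(v)\ge1/k\quad\text{for all }v\in V.\tag{3}$$

*All local maxima with support $S$ lie in one plateau.*

**Proof:** By the Kuhn–Tucker conditions, $w_{\mathbf x}$ is constant on $S$ and is at least that constant elsewhere. Suppose that $u,v,z\in S$ are distinct, $uv$ is an edge, and $z$ is adjacent to neither $u$ nor $v$. Then adding $\epsilon(\mathbf e_u+\mathbf e_v-2\mathbf e_z)$ to $\mathbf x$ increases $f$ by $\epsilon^2$, a contradiction. So $S$ is multipartite. On each part $w_{\mathbf x}$ equals the weight of that part. Hence the constant is $1/k$, which gives (3) and the value of $f$.

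If $\mathbf y$ is another local maximum with support $S$ and $\mathbf z=\alpha\mathbf x+(1-\alpha)\mathbf y$ with $0\le\alpha\le1$, then

$$f(\mathbf z+\mathbf d)-f(\mathbf z)=\alpha[f(\mathbf x+\mathbf d)-f(\mathbf x)]+(1-\alpha)[f(\mathbf y+\mathbf d)-f(\mathbf y)].$$

The same small displacements $\mathbf d$ are admissible at all three points, so $\mathbf z$ is a local maximum. ∎

In particular, there are at most as many plateaus of level $k$ as there are multipartite sets with $k$ parts.

**Definition 1** *A multipartite set $S$ whose largest part has size $s$ is* sealed *if every vertex outside $S$ has more than $s$ non-neighbours in $S$.*

The sealed sets with $s=1$ are the strictly maximal cliques of [2].

**Proposition 2** *If $S$ is sealed and has parts $Q_1,\dots,Q_k$, then its* centre $\mathbf x=\frac1k\sum_i\mathbf x^{Q_i}$ *is a local maximum of level $k$.*

**Proof:** We have $w_{\mathbf x}=1/k$ on $S$ and $w_{\mathbf x}\ge1/k+1/(ks)$ elsewhere. Let $\mathbf x+\mathbf d\in\mathcal K$ and put $\delta=\mathbf d(V\setminus S)$. Since $\mathbf d(V)=0$ and $\mathbf d$ is nonnegative outside $S$,

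$$\mathbf d^TA\mathbf x\le-\frac{\delta}{ks},\qquad \mathbf d^TA\mathbf d=-\mathbf d^T(\mathbf 1\mathbf 1^T-A)\mathbf d\le-\sum_i\mathbf d(Q_i)^2+2\delta\|\mathbf d\|_1.$$

Thus $f(\mathbf x+\mathbf d)\le f(\mathbf x)$ whenever $\|\mathbf d\|_1\le1/(ks)$. ∎

From now on $G=G(n,p)$, and implied constants may depend on $p$. We use the notation

$$q=1-p,\quad a=\ln\frac1p,\quad b=\ln\frac1q,\quad\beta=b-a,\quad\kappa=\min(a,b),$$

$$\lambda=\ln L,\qquad r=\lfloor L-3\lambda/a\rfloor.$$

Note that $\ln n=aL$.

**Lemma 3** *Whp the following hold.*

1. *Every set of $r$ vertices has a common neighbour.*
2. *For every set of $r$ vertices, at most $L^5$ other vertices have at least $r-1$ neighbours in it.*
3. *Every multipartite set has $O(L)$ vertices.*

*Consequently every maximal clique, and the support of every local maximum, has more than $r$ vertices.*

**Proof:** There are $e^{O(L^2)}$ sets of size $r$, and $np^r=\Theta(L^3)$. A given set violates the first statement with probability $e^{-\Omega(L^3)}$. The count in the second statement is binomial with mean $O(L^4)$, so it exceeds $L^5$ with probability at most $e^{-L^5}$. The expected number of multipartite $m$-sets is at most $(nm)^me^{-\kappa\binom m2}$, which tends to zero when $m=\lceil CL\rceil$ for a large constant $C$. Finally, a common neighbour extends a clique, and a common neighbour of a support violates (3). ∎

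We shall find sealed sets by the second moment method, as is done for cliques in [3]. Fix positive part sizes $m_1,\dots,m_k$, with sum $m\le n/2$ and maximum $s$. A *placement* is a partition of an $m$-subset of $V$ into parts of these sizes. It is *present* if it is the partition of a multipartite set of $G$. This has probability

$$\exp\Big(-\tfrac12\big(am^2+\beta\textstyle\sum_im_i^2-bm\big)\Big).\tag{4}$$

Let $Y$ count the present placements, and let $X$ count those that are also sealed. Put

$$\rho=\mathbb P(\operatorname{Bin}(m,q)\le s),\qquad W=\max_i(am+\beta m_i),$$

$$\Gamma=(\mathbb EY)^{-2}\sum_{S,T}\mathbb P(S\text{ and }T\text{ are present}),$$

where the sum is over ordered pairs of placements that share a vertex.

**Lemma 4** *We have $\operatorname{Var}Y\le\Gamma(\mathbb EY)^2$ and*

$$\mathbb P(X=0)\le(1-\rho)^{-2m}-1+\Gamma(1-\rho)^{-2n}.\tag{5}$$

*If $m\to\infty$ and $(m/n)e^{W/2}\le1/2$, then $\Gamma\le e^{-\Omega(m)}$, uniformly in the part sizes.*

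**Proof:** Disjoint placements are present independently, which gives the first bound. Next, $\mathbb EX=(1-\rho)^{n-m}\mathbb EY$. For a disjoint pair, impose the sealing conditions only at vertices outside both placements. For an intersecting pair, drop them. This gives

$$\mathbb EX^2\le(\mathbb EY)^2\big((1-\rho)^{2(n-2m)}+\Gamma\big),$$

and Chebyshev's inequality yields (5).

Fix $S$ and choose the placement $T$ uniformly. They share exactly $j$ vertices with probability at most $\binom mj(m/n)^j$. Give a pair of vertices of $T$ cost $b$ if it lies within a part, and cost $a$ otherwise. The pairs at one vertex cost at most $W$ in total. At a shared vertex, at least $\kappa(m-j)$ of this comes from pairs leaving the intersection. So the shared pairs cost at most $j(W-\kappa(m-j))/2$.

Conditioning on the presence of $S$ multiplies the probability of $T$ by at most the exponential of this cost. Hence

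$$\Gamma\le\sum_{j=1}^m\binom mj2^{-j}e^{-\kappa j(m-j)/2}\le2^{-m}+2\sum_{i\ge1}\big(me^{-\kappa m/4}\big)^i,$$

where we put $i=\min(j,m-j)$. ∎

## 3 THE LOWEST MAXIMA

A multipartite set with few parts must be large if no outside vertex is to violate (3). On the other hand, $G$ contains no very large multipartite sets. Condition (2) describes when these two constraints leave room. A similar balance between size and a binomial tail occurs in the work of Gheissari, Jagannath and Xu [11] on local minima of a discrete energy for the planted clique problem.

For $t\in[0,1]$ and a probability vector $\boldsymbol\pi$, define

$$h(t)=-t\ln t-(1-t)\ln(1-t),\qquad\ell(t)=a+\beta t,$$

$$D(t)=\ell(t)-h(t),\qquad c(\boldsymbol\pi)=\sum_i\pi_i\ell(\pi_i).$$

Then $D(t)$ is the relative entropy of a Bernoulli variable of mean $t$ with respect to one of mean $q$. Also $\kappa\le c(\boldsymbol\pi)\le\max(a,b)$. Taking logarithms turns (2) into

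$$1/k<q\qquad\text{and}\qquad D(1/k)\ge h(1/k).\tag{6}$$

Since $D(0)>h(0)$, this holds for all large $k$. Since $D$ decreases on $[0,q]$ and $h$ increases on $[0,1/2]$, it holds for every $k\ge k_p$.

For $p<1/2$, multipartite sets with unequal parts can be larger than those with equal parts. The next lemma will show that they nevertheless give no lower level.

**Lemma 5** *Let $2\le k<k_p$. For every probability vector $\boldsymbol\pi\in\mathbb R^k$ there are $t_1,\dots,t_k\ge0$ with $\sum_it_i\le1$ and*

$$\sum_i\pi_iD(t_i)<c(\boldsymbol\pi)/2.$$

**Proof:** Put $\tau=1/k$. If $q\le\tau$, take every $t_i=q$. Otherwise the failure of (6) means that $\ell(\tau)<2h(\tau)$.

*Case $k\ge3$.* Take $t_i=(\pi_i+\tau)/2$ and let $g(x)=x\,h((x+\tau)/2)$. As $\ell$ is affine,

$$\sum_i\pi_iD(t_i)=\frac{c(\boldsymbol\pi)}2+\frac{\ell(\tau)}2-\sum_ig(\pi_i).$$

It therefore suffices to prove $\sum_ig(\pi_i)\ge h(\tau)$. With $t=(x+\tau)/2$, differentiation gives

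$$-2g'''(x)=\frac1{t(1-t)}+\frac{\tau}{4t^2}+\frac{2-\tau}{4(1-t)^2}.\tag{7}$$

So there is $x_0\in[0,1]$ such that $g$ is strictly convex on $[0,x_0]$ and strictly concave on $[x_0,1]$.

Consider a probability vector minimizing $\sum_ig(\pi_i)$. Its coordinates in $[0,x_0]$ are equal, since otherwise we could average two of them. At most one coordinate exceeds $x_0$, since otherwise we could move two apart. The minimum is thus a value of

$$\Phi(z)=g(\tau+(k-1)z)+(k-1)g(\tau-z),\qquad0\le z\le\tau.$$

The right side of (7) is always at least 4. For $x\le\tau$ we have $\tau/2\le t\le1/3$, so it is at most $(2k+\frac32)+k+\frac98<4(k-1)^2$. Hence

$$\Phi'''(z)=(k-1)\big[(k-1)^2g'''(\tau+(k-1)z)-g'''(\tau-z)\big]<0.$$

Thus $\Phi'$ is concave, and $\Phi'(0)=0$. Once $\Phi'$ is negative it stays negative, so $\Phi$ attains its minimum at an endpoint. Finally $\Phi(0)=h(\tau)$, and $\Phi(\tau)=h((1+\tau)/2)\ge h(\tau)$ because $\tau\le1/3$.

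*Case $k=2$.* Here $q>1/2$, so $a>b$, and $c(\boldsymbol\pi)/2=b/2+(a-b)\pi_1\pi_2$. Assume $\pi_1\ge1/2$. If $\pi_1\ge q$, take $(t_1,t_2)=(q,p)$. Then

$$\sum_i\pi_iD(t_i)=\pi_2(q-p)(a-b)<c(\boldsymbol\pi)/2.$$

If $1/2\le\pi_1\le q$, take $t_i=\pi_i$. The required inequality becomes $h(\pi_1)-c(\boldsymbol\pi)/2>0$. In terms of $y=(2\pi_1-1)^2$, the function $c(\boldsymbol\pi)$ is affine and

$$h(\pi_1)=\ln2-\sum_{j\ge1}\frac{y^j}{2j(2j-1)}$$

is concave. So it is enough to check the endpoints. At $\pi_1=1/2$ the inequality is $\ell(\tau)<2h(\tau)$. At $\pi_1=q$ it reads $qb+pa>b/2+(a-b)pq$, which holds as $q>1/2$. ∎

**Theorem 6** *Fix $p\in(0,1)$. Whp the set of levels of the local maxima of (1) for $G=G(n,p)$ is exactly $\{k_p,k_p+1,\dots,\omega(G)\}$.*

**Proof:** We first exclude the levels below $k_p$. By (3), the support of a local maximum of level 1 consists of isolated vertices, and whp there are none.

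Fix $2\le k<k_p$. By compactness, the inequality of Lemma 5 holds with a margin independent of $\boldsymbol\pi$. Scaling the $t_i$ down slightly, we obtain $\delta>0$ such that every $\boldsymbol\pi$ admits $t_i\geq0$ with

$$\sum_it_i\le1-\delta,\qquad\sum_i\pi_iD(t_i)\le c(\boldsymbol\pi)/2-\delta.\tag{8}$$

By (4), the expected number of multipartite sets with part sizes $m\pi_1,\dots,m\pi_k$ is at most $\exp\big(m(\ln n+b/2-mc(\boldsymbol\pi)/2)\big)$. Whp every multipartite set with $k$ parts therefore satisfies

$$mc(\boldsymbol\pi)/2\le\ln n+b/2+1.\tag{9}$$

Indeed, a size vector violating (9) has $m=\Omega(L)$ and contributes at most $e^{-m}$, and there are at most $m^k$ size vectors for each $m$.

Fix a placement $S$ with parts $Q_1,\dots,Q_k$ satisfying (9), so that $m=O(L)$. Let $\mathbf x\in\mathcal K$ give each part weight $1/k$, and put

$$\mathcal F_{\mathbf x}=\{R\subseteq S:\mathbf x(R)<1/k\}.$$

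The set $R$ of non-neighbours in $S$ of a given outside vertex contains each element independently with probability $q$. If $R\in\mathcal F_{\mathbf x}$, that vertex violates (3).

Let $\mathbb P'$ be the law under which each element of $Q_i$ belongs to $R$ with probability $t_i$ instead. Then $\mathbb E'\mathbf x(R)\le(1-\delta)/k$, so Markov's inequality gives $\mathbb P'(\mathcal F_{\mathbf x})\ge\delta$. Under $\mathbb P'$, the variable $\ln(\mathbb P'(R)/\mathbb P(R))$ has mean $m\sum_i\pi_iD(t_i)$ and variance $O(m)$, uniformly in the $t_i$. By Chebyshev's inequality, outside an event of $\mathbb P'$-probability $\delta/2$ it exceeds its mean by at most $O(\sqrt m)$. Together with (8) and (9), this gives

$$\mathbb P(\mathcal F_{\mathbf x})\ge\frac\delta2\exp\Big(-m\big(c(\boldsymbol\pi)/2-\delta\big)-O(\sqrt m)\Big)\ge n^{-1+\delta'}$$

for a constant $\delta'>0$. So the probability that no outside vertex has $R\in\mathcal F_{\mathbf x}$ is at most $\exp(-n^{\delta'}/2)$.

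The family $\mathcal F_{\mathbf x}$ is determined by the position of $\mathbf x$ relative to at most $2^m$ hyperplanes in $\mathbb R^m$. Hence only $2^{O(m^2)}$ families arise from each placement. There are $e^{O(L^2)}$ placements satisfying (9). A union bound and Proposition 1 show that whp level $k$ does not occur.

We turn to existence. Choose a constant integer $k_0\ge k_p$ so large that

$$2/k_0<q,\qquad D(2/k_0)\ge0.8a,\qquad2b/k_0\le0.2a.$$

By Proposition 2 it is enough to find a sealed set with $k$ parts. We apply Lemma 4 in three ranges.

*(i) $k_p\le k\le k_0$.* Put $\tau=1/k$. Use equal parts, with $m$ the largest multiple of $k$ such that $(m/n)e^{m\ell(\tau)/2}\le1/2$. Then $W=m\ell(\tau)$ and $m=\Theta(L)$, so $\Gamma\le e^{-\Omega(L)}$. The maximality of $m$ gives $ne^{-m\ell(\tau)/2}=O(m)$.

Since $\tau<q$, the terms of the binomial tail $\rho$ decrease geometrically from the one at $\tau m$. Stirling's formula thus gives $\rho=O(m^{-1/2}e^{-mD(\tau)})$. By (6) we have $D(\tau)\ge\ell(\tau)/2$, so $n\rho=O(\sqrt L)$. The right side of (5) tends to zero, even when equality holds in (2).

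*(ii) $k_0<k\le3L/2$.* Use $m=\lfloor3L/2\rfloor$ and parts as equal as possible, so that $s\le2m/k_0$. The Chernoff bound gives $\rho\le e^{-0.8am}=O(n^{-1.2})$. Also $W\le am+bs\le1.8\ln n$. Lemma 4 gives $\mathbb P(X=0)\le n^{-\Omega(1)}$ uniformly in $k$, so whp all these levels occur.

*(iii) $3L/2<k\le k_1$.* Here $k_1=(2+o(1))L$ is the largest $k$ for which $\mu_k=\binom nkp^{\binom k2}$ is at least $\ln n$. Use parts of size one. Then $\rho\le kp^{k-1}\le n^{-3/2+o(1)}$ and

$$\Gamma=\sum_{j=1}^k\frac{\binom kj\binom{n-k}{k-j}}{\binom nk}\,p^{-\binom j2}.$$

For $j\le3k/4$ the summand is at most $(k^2p^{-j/2}/n)^j\le n^{-j/5}$. For $j>3k/4$ it is at most $\mu_k^{-1}(knp^j)^{k-j}$, and $p^j\le n^{-9/8}$. Therefore $\mathbb P(X=0)=O(n^{-1/5}+1/\mu_k)$. For $k>3L/2$ we have $\mu_{k+1}/\mu_k\le np^k\le n^{-1/2}$, so these failure probabilities sum to $o(1)$.

The last inequality also gives $\mu_{k_1+2}\to0$, so whp $\omega(G)\le k_1+1$. By the Motzkin–Straus theorem, level $\omega(G)$ occurs and no higher level does. ∎

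For $p=1/2$ we have $(8^8/9^9)^2\approx0.001875<2^{-9}$ and $(9^9/10^{10})^2\approx0.001501>2^{-10}$. Hence $k_{1/2}=10$. The centres found in range (i) are characteristic vectors, because the parts are equal. This gives the following.

**Corollary 7** *For almost every graph, the smallest value of a local maximum of (1) is $9/20$. It is attained at the characteristic vector of a set that is not a clique.*

## 4 TYPICAL MAXIMA

We now count plateaus. For real $s>0$ put

$$\psi(s)=\ln s+\frac\lambda s+\frac{\beta s}2,\qquad\Lambda=\frac{aL^2}2+\Big(1+\frac b2\Big)L.$$

Counting sealed sets does not suffice for a lower bound, since a plateau may pass through many faces of $\mathcal K$. We separate plateaus by showing that a certain intermediate overlap between supports is absent. This idea is familiar from the study of clustering of independent sets in random graphs [12].

**Proposition 8** *Fix $p\in(0,1)$, and let $s=s(n)$ be an integer with $s\to\infty$ and $s=O(\lambda^2)$. Whp there are at least $\exp(\Lambda-L\psi(s)-o(L))$ plateaus.*

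**Proof:** Let $m$ be the least multiple of $s$ with $m\ge L+3s\lambda/a$. Put

$$k=m/s,\qquad J=\lfloor s\lambda/(12a)\rfloor,$$

and consider placements with $k$ parts of size $s$.

*Step 1: the number of present placements.* There are $n!/((n-m)!\,s!^k\,k!)$ placements. By (4) and Stirling's formula,

$$\ln\mathbb EY=\frac{aL^2}2-\frac{a(m-L)^2}2+m\Big(1+\frac b2-\psi(s)+o(1)\Big)=\Lambda-L\psi(s)+o(L).$$

Here we used $m-L=O(\lambda^3)$ and $\psi(s)=O(\lambda^2)$. Since $W=(1+o(1))\ln n$, Lemma 4 gives $Y=(1+o(1))\mathbb EY$ whp.

*Step 2: whp the support of every local maximum of level $k$ has at least $L+3J$ vertices.* By Lemma 3 we need only exclude supports $T$ of size $u$ with $r<u<L+3J$. Both $u$ and $m$ are then $(1+o(1))L$.

Let $B$ consist of the $\lceil u/2\rceil$ lightest vertices of $T$, each of which has weight at most $2/u$. Put $d=\lfloor s/3\rfloor$. Every $d$-subset of $B$ has weight at most $2s/(3u)<1/k$. By (3), no outside vertex has such a subset as its set of non-neighbours in $T$.

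However, for fixed $T$ and $B$, a given outside vertex does so with probability

$$\binom{|B|}dq^dp^{u-d}\ge\Big(\frac{uq}{2d}\Big)^dp^{L+3J}\ge\frac1n\exp\Big(\big(\tfrac13-\tfrac14-o(1)\big)s\lambda\Big)\ge\frac{L^3}n.$$

The probability that none does is $e^{-\Omega(L^3)}$, and there are only $e^{O(L^2)}$ pairs $(T,B)$.

*Step 3: good sets.* Call a present placement $S$ *good* if it is sealed and there is no multipartite set $T$ of either of the following kinds:

- (A) $|T\setminus S|=J$ and $|T|\ge L+3J$;
- (B) $1\le|T\setminus S|<J$ and $|T|=m$.

Condition on the presence of $S$. As $np^m\le e^{-3s\lambda}$, the probability that $S$ is not sealed is at most $nm^sp^{m-s}=o(1)$.

Let $T$ be multipartite and put $I=T\cap S$. The non-neighbours in $I$ of a vertex of $T\setminus S$ are pairwise nonadjacent, so they lie in a single part of $S$. For fixed $I$, each vertex outside $S$ has this last property independently, with probability at most $kp^{|I|-s}$.

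In case (A) we have $|I|\ge L+2J$, and there are at most $(m+1)^{m-L}=e^{O(s\lambda^2)}$ choices of $I$. Since $kp^{J-s}\le1$ for large $n$, the probability of (A) is at most

$$e^{O(s\lambda^2)}\big(nkp^{L+2J-s}\big)^J\le\exp\big(O(s\lambda^2)-aJ^2\big).$$

This tends to zero, because $J^2=\Theta(s^2\lambda^2)$ and $s\to\infty$.

In case (B), with $j=|T\setminus S|$, there are at most $m^j$ choices of $I$. The probability of (B) is therefore at most

$$\sum_{j\ge1}\big(mnkp^{m-J-s}\big)^j\le\sum_{j\ge1}\big(m^2e^{-3s\lambda+s\lambda/12+as}\big)^j=o(1).$$

So the expected number of present placements that are not good is $o(\mathbb EY)$. By Markov's inequality and Step 1, whp there are $(1-o(1))\mathbb EY$ good sets.

*Step 4: distinct good sets give distinct plateaus.* Assume the conclusion of Step 2. Let $S$ be good, let $P$ be the plateau containing its centre, and put

$$U=\{\mathbf y\in P:|\operatorname{supp}\mathbf y\setminus S|<J\}.$$

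This set is nonempty. Every point sufficiently near a point $\mathbf y$ has support containing $\operatorname{supp}\mathbf y$, so $U$ is closed in $P$.

It is also open in $P$. Otherwise there would be $\mathbf y\in U$ and $\mathbf y'\in P\setminus U$ with $\operatorname{supp}\mathbf y\subseteq\operatorname{supp}\mathbf y'$. Choose $T$ between these two supports with $|T\setminus S|=J$. Then $T$ is multipartite by Proposition 1, and $|T|\ge L+3J$ by Step 2. So $T$ is of kind (A), a contradiction.

As $P$ is connected, $U=P$. Since there is no set of kind (B), $P$ contains the centre of no other good set. ∎

For $p\ge1/2$ we have $\beta\ge0$. Let $s_*$ be the positive root of

$$s+\beta s^2/2=\lambda.$$

Thus $s_*\sim\ln\ln n$ when $p=1/2$, and $s_*\sim\sqrt{(2/\beta)\ln\ln n}$ when $p>1/2$. A related change at density $1/2$ occurs in the random graph conditioned to be a disjoint union of cliques [13].

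**Theorem 9** *Fix $p\in[1/2,1)$. Whp the number of plateaus is $\exp(\Lambda-L\psi(s_*)+o(L))$. For every fixed $\epsilon>0$, whp all but an $o(1)$ fraction of them have level between $(1-\epsilon)L/s_*$ and $(1+\epsilon)L/s_*$.*

**Proof:** For $\xi>0$, the equation defining $s_*$ gives

$$\psi(\xi s_*)-\psi(s_*)=\Big(\ln\xi+\frac1\xi-1\Big)+\frac{\beta s_*}2\cdot\frac{(\xi-1)^2}\xi.\tag{10}$$

Both terms are nonnegative. In particular $0\le\psi(s_*)\le\psi(1)=O(\lambda)$ for large $n$. Also $\psi(\lceil s_*\rceil)=\psi(s_*)+o(1)$, so Proposition 8 gives the lower bound on the number of plateaus.

For the upper bounds, Proposition 1 allows us to count multipartite sets instead. Let $Z_{m,k}$ be the expected number with $m$ vertices and $k$ parts, and put $\sigma=m/k\geq1$. An $m$-set has at most $k^m/k!$ partitions into $k$ parts, and $\sum_im_i^2\ge m\sigma$ for each of them. Using (4) and $j!\ge(j/e)^j$, we obtain

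$$\ln Z_{m,k}\le\frac{aL^2}2-\frac{a(m-L)^2}2+m\Big(1+\frac b2-\theta\Big),\qquad\theta=\ln\sigma+\frac{\ln k-1}\sigma+\frac{\beta\sigma}2.$$

Always $\theta\ge-1$. So the at most $n^2$ terms with $|m-L|>L^{2/3}$ sum to at most $\exp(\Lambda-\Omega(L^{4/3}))$, which is negligible.

For the remaining $O(L^2)$ terms we have $\ln k\ge\lambda-1-\ln\sigma$, and hence

$$\theta\ge\psi(\sigma)-\frac{\ln\sigma+2}\sigma.$$

If $\sigma\ge\sqrt{s_*}$, the last fraction is $o(1)$. If $\sigma<\sqrt{s_*}$, it is at most 2, while $\psi(\sigma)-\psi(s_*)\to\infty$ by (10). In both cases $\theta\ge\psi(s_*)-o(1)$. Therefore

$$\sum_{m,k}Z_{m,k}\le\exp(\Lambda-L\psi(s_*)+o(L)).$$

Suppose in addition that $k$ lies outside the stated interval. Then $\sigma/s_*$ is bounded away from 1, and the same argument gives $\theta\ge\psi(s_*)+\gamma$ for a constant $\gamma=\gamma(\epsilon)>0$. These terms sum to at most $\exp(\Lambda-L\psi(s_*)-\gamma L+o(L))$. Markov's inequality and the lower bound give both assertions. ∎

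For $p=1/2$, where $L=\log_2n$, the number of plateaus is thus

$$n^{(L+1)/2-\log_2\ln L+o(1)}.$$

Our last result holds at every fixed density.

**Theorem 10** *Fix $p\in(0,1)$. Whp all but an $o(1)$ fraction of the plateaus have level smaller than the size of every maximal clique. In particular, almost every plateau consists entirely of infeasible maxima.*

**Proof:** By Lemma 3, it suffices to show that almost every plateau has level at most $r$. For $p\ge1/2$ this follows from Theorem 9, since $s_*\to\infty$.

Let $p<1/2$, so that $\beta<0$. Proposition 8 with $s=\lceil\lambda^2\rceil$ shows that whp the number of plateaus is at least

$$\exp\big(aL^2/2+(|\beta|/2-o(1))L\lambda^2\big).$$

A multipartite set with more than $r$ parts contains an $r$-clique $C$, and each of its other vertices has at least $r-1$ neighbours in $C$. By Lemma 3, whp each $C$ lies in at most $(L^5+1)^{O(L)}=e^{O(L\lambda)}$ such sets. The expected number of $r$-cliques is at most $n^rp^{\binom r2}\le\exp(aL^2/2+aL/2)$. Hence whp at most $\exp(aL^2/2+O(L\lambda))$ plateaus have level greater than $r$. This is an $o(1)$ fraction of the total. ∎

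The largest clique inside the support of a local maximum of level $k$ has exactly $k$ vertices. So on almost every plateau, no rounding rule that selects vertices from the support can return a maximal clique of $G$.

## 5 OPEN QUESTIONS

For fixed $p<1/2$, is the level of a uniformly chosen plateau bounded in probability? Our results count plateaus but do not measure their basins of attraction. How large are the basins of the lowest plateaus under natural ascent methods for (1)?

## References

[1] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.*, 17, 533–540, 1965.

[2] M. Pelillo and A. Jagota. Feasible and infeasible maxima in a quadratic program for maximum clique. *J. Artif. Neural Networks*, 2, 411–420, 1995.

[3] B. Bollobás and P. Erdős. Cliques in random graphs. *Math. Proc. Cambridge Philos. Soc.*, 80, 419–427, 1976.

[4] L. E. Gibbons, D. W. Hearn, P. M. Pardalos, and M. V. Ramana. Continuous characterizations of the maximum clique problem. *Math. Oper. Res.*, 22, 754–768, 1997.

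[5] Q. Tang *et al.* On the maxima of Motzkin–Straus programs and cliques of graphs. *J. Global Optim.*, 84, 2022.

[6] M. Laurent and L. F. Vargas. Finite convergence of sum-of-squares hierarchies for the stability number of a graph. arXiv:2103.01574, 2021.

[7] I. M. Bomze. Evolution towards the maximum clique. *J. Global Optim.*, 10, 143–164, 1997.

[8] J. F. C. Kingman. Typical polymorphisms maintained by selection at a single locus. *J. Appl. Probab.*, 25A, 113–125, 1988.

[9] B. Pittel. On random quadratic forms: supports of potential local maxima. arXiv:1708.03255, 2017.

[10] *Maximal cliques in random graphs and hypergraphs: asymptotic enumeration, oscillations, localisation, and concentration.* arXiv:2612.12778, 2026.

[11] R. Gheissari, A. Jagannath, and Y. Xu. Finding planted cliques using gradient descent. arXiv:2311.07540, 2023.

[12] A. Coja-Oghlan and C. Efthymiou. On independent sets in random graphs. *Random Structures Algorithms*, 47, 436–486, 2015.

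[13] M. Gösgens, L. Lüchtrath, E. Magnanini, M. Noy, and É. de Panafieu. The Erdős–Rényi random graph conditioned on every component being a clique. arXiv:2405.13454, 2024.
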